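\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\E{\mathbf{E}}
\def\G{\mathbf{G}}
\def\K{\mathbf{K}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\St{\mathbf{S}}
\def\U{\mathbf{U}}
\def\lm{\lambda_{\min}}
\def\rc{\rho_{\mathrm{cvx}}}
\def\ra{\rho_{\mathrm{all}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf The price of convexity in polynomial inner approximations
of stability regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete-time stability region of real monic polynomials of degree $n$
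can be approximated from inside by the superlevel set of one polynomial of
degree $d$, and this set can be forced to be convex. We quantify the cost of
convexity, measuring an approximation by its volume radius, the $n$th root
of the fraction of the volume that it retains. For all $n$ and all even $d$,
the best radius of a convex body bounded by an algebraic hypersurface of
degree at most $d$ is $n^{-1/d}$, up to absolute constants. A constant radius
therefore requires degree $\Omega(\log n)$. The proof also shows that every
such body in $\R^n$ has volume ratio $O(n^{1/2-1/d})$, uniformly in $d$.
Without convexity, degree four already achieves radius $\Omega(1/\sqrt{\log n})$,
and for every fixed $\varepsilon>0$ degree $O(2^{\log^* n})$ achieves radius
$1-\varepsilon$, where $\log^*$ is the iterated logarithm. The nonconvex results
are existence statements and do not come with an efficient algorithm.
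\end{abstract}

\begin{center}
\small
{\bf Keywords}: stability region, polynomial matrix inequality,
inner approximation, degree bounds, volume ratio.
\end{center}

\section{Introduction}

A discrete-time linear system of order $n$ is stable when the coefficients of
its characteristic polynomial lie in a certain bounded region of $\R^n$.
This region is described by a polynomial matrix inequality (PMI), and it is
{\it nonconvex} for $n\geq3$. Fixed-order controller design methods therefore
replace it with a simpler subset, such as a polytope \cite{n06}, an ellipsoid
\cite{hpas03} or the solution set of a linear matrix inequality
\cite{hsk03,ah11}.

Henrion and Lasserre \cite{hl12} proposed to use the superlevel set of a
{\it single} polynomial, computed by semidefinite programming. For fixed $n$,
their approximations exhaust the volume of the region as the degree $d$ of
this polynomial grows. They also described a variant which returns convex
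sets, and observed that it is conservative. Their analysis does not say how
large $d$ must be in terms of $n$, or how much is lost at a given degree by
asking for convexity.

In this paper we give bounds on both questions which do not depend on the way
the polynomial is computed. As is customary in high dimension, a subset is
measured by its {\it volume radius}, the $n$th root of the fraction of the
volume that it retains. A copy of the region scaled by a factor $\rho$ has
radius $\rho$. The results are as follows.
\begin{enumerate}
\item For even $d$, the largest radius of a convex inner approximation bounded by
an algebraic hypersurface of degree at most $d$ is $n^{-1/d}$, up to constants
independent of $n$ and $d$. The upper bound covers the convex hierarchy of
\cite{hl12} with any bounding set, any objective function and any degree of the
multipliers. It is matched by explicit nested sets.
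\item Nonconvex superlevel sets achieve a radius of order at least $(\log n)^{-1/2}$
in degree four, $(\log\log n)^{-1/2}$ in degree eight, and so on. For fixed
$\varepsilon>0$, they achieve radius $1-\varepsilon$ in degree $O(2^{\log^*n})$.
\end{enumerate}
For instance, when $d$ grows like $\log\log n$, the best radius tends to $0$
with convexity and to $1$ without it. Our constants are large, so these
statements concern the regime of large $n$.

The closest earlier results belong to convex geometry. Approximation of norms
by polynomials of given degree was studied by Barvinok \cite{b03}, see also the
survey \cite{bv06}, where the factor $n^{1/d}$ for the cube appears, and the recent
sharp lower bound for the cross-polytope \cite{l26}. These works measure the
dilation factor between two nested symmetric bodies. A large dilation factor
does not imply a small volume radius: the cross-polytope contains a Euclidean
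ball of constant volume radius. On the side of volumes, Ball \cite{b91} proved
that the simplex has the largest volume ratio among convex bodies, of order
$n^{1/2}$. We refine this order to $n^{1/2-1/d}$ for bodies of degree $d$, a
bound which applies to the convex hierarchy of any PMI set. For symmetric
bodies and fixed $d$, this exponent is to be expected from Banach space theory,
where separating polynomials control cotype \cite{d89} and cotype controls
volume ratios \cite{bm87,p89}. Our direct proof needs neither symmetry nor a
sign or concavity condition on the polynomial, and its constant does not depend
on $d$. This uniformity is what gives the threshold $\log n$. We are not aware
of an earlier counterpart of the nonconvex results.

The paper is organized as follows. Section \ref{problem} defines the two
extremal problems. Section \ref{general} gives the results that hold for
general sets, and illustrates them on the cube. Section \ref{control} applies
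them to the stability region. After a conclusion, all proofs are gathered in
Section \ref{appendix}.

\section{Problem statement}\label{problem}

Let $\R[x]_d$ be the space of real polynomials of degree at most $d$ in
$x=(x_1,\ldots,x_n)$. Throughout, $d\geq2$. We write $\vol$ for Lebesgue measure
and $\Ex$ for expectation. A convex body is a compact convex set with nonempty
interior. For $t\geq1$ let
\[
L_0(t):=t,\qquad L_{k+1}(t):=\max\{1,\log_2L_k(t)\},
\]
and let $\log^*t$ be the least $k\geq0$ with $L_k(t)=1$. For example,
$\log^*t\leq5$ for $t\leq2^{65536}$.

Let $\St_n$ be the open set of $x\in\R^n$ such that all roots of
$z^n+x_1z^{n-1}+\cdots+x_n$ lie in the open unit disk. Equivalently,
\[
p_x(z):=1+x_1z+\cdots+x_nz^n
\]
has no zero in the closed unit disk. The closure $\P_n$ of $\St_n$ corresponds to
roots in the closed disk. It has interior $\St_n$ and the same volume as
$\St_n$. The volume radius of a Borel set $\G\subset\P_n$ is
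\[
\rho(\G):=\left(\frac{\vol\G}{\vol\P_n}\right)^{1/n}.
\]
We say that a convex body $\K$ has {\it degree at most $d$} if some nonzero
$g\in\R[x]_d$ vanishes on its boundary $\partial\K$. Nothing else is required
of $g$, inside or outside $\K$.

\begin{problem}{\bf (Convex Approximations of Given Degree)}\label{pcvx}
Estimate
\[
\rc(n,d):=\sup\{\rho(\K)\::\:\K\subset\P_n\mbox{ is a convex body of degree at most }d\}.
\]
\end{problem}

\begin{problem}{\bf (General Approximations of Given Degree)}\label{pall}
Estimate
\[
\ra(n,d):=\sup\{\rho(\G)\::\:\G=\{x\in\R^n:g(x)\geq0\}\subset\St_n,\ g\in\R[x]_d\}.
\]
\end{problem}

Let us relate these problems to \cite{hl12}. Denote by $\lm(x)$ the least
eigenvalue of the Hermite matrix, so that $\St_n=\{x:\lm(x)>0\}$. Given a compact
set $\B\supset\P_n$, the hierarchies of \cite{hl12} return sets
$\G=\{x\in\B:g(x)\geq0\}$ with $g\leq\lm$ on $\B$. Suppose that $g\in\R[x]_d$
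is nonzero and that $\G$ is a convex body. A point of $\G$ at which $g>0$ lies in
$\St_n$, hence in the interior of $\B$, hence in the interior of $\G$. So $g$
vanishes on $\partial\G$. Since such points are dense in $\G$, we also have
$\G\subset\P_n$. Therefore $\rho(\G)\leq\rc(n,d)$. The same reasoning shows that
$\G$ has degree at most $d$ for any other PMI set contained in $\B$.

Conversely, a set $\G$ as in Problem \ref{pall} is a compact subset of $\St_n$.
A small positive multiple of $g$ then lies below $\lm$ on $\P_n$, which is the
inequality enforced in \cite{hl12} for the choice $\B=\P_n$.

\section{Convex and nonconvex sets of given degree}\label{general}

\subsection{Volume of convex bodies of given degree}

The degree enters our upper bounds only through the following inequality on
Fourier coefficients.

\begin{lemma}\label{fourier}
Let $\K\subset\R^n$ be a convex body of degree at most $d$. There is an interior
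point $a$ of $\K$ with the following property. Let $F:\{-1,1\}^n\to\K$ be any map,
let $\sigma$ be uniformly distributed on $\{-1,1\}^n$, and put
\[
h_i:=\Ex[\sigma_iF(\sigma)],\qquad \mu_i:=\inf\{\mu>0\::\:a-h_i/\mu\in\K\}.
\]
Then $\sum_{i=1}^n\min\{\mu_i,\mu_i^d\}\leq1000^d$.
\end{lemma}

The proof is in \S\ref{proof-fourier}. When $\K$ has large volume, one can find a
map $F$ with large coefficients $h_i$, and this leads to the next bound. For an
affine map $\ell=(\ell_1,\ldots,\ell_n):\R^n\to\R^n$, let $\det\ell$ be the
determinant of its linear part.

\begin{lemma}\label{volume}
Let $\K\subset\R^n$ be a convex body of degree at most $d$, and let
$\gamma:=4000\,e\,n^{-1/d}$. There is a point $a\in\K$ such that
\[
|\det\ell|\,\vol\K\;\leq\;\gamma^n\prod_{i=1}^n\ell_i(a)
\]
for all affine functions $\ell_1,\ldots,\ell_n$ that are nonnegative on $\K$.
\end{lemma}

See \S\ref{proof-volume} for the proof. Our first theorem limits what can be
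gained over ellipsoids by raising the degree of a convex inner approximation,
whatever the set being approximated.

\begin{theorem}\label{ratio}
Let $\K\subset\R^n$ be a convex body of degree at most $d$, and let $\E$ be the
ellipsoid of largest volume contained in $\K$. Then the volume ratio satisfies
\[
\left(\frac{\vol\K}{\vol\E}\right)^{1/n}\leq\;15000\,n^{1/2-1/d}.
\]
For every $n$ and every even $d$, the body $\{x:\sum_ix_i^d\leq1\}$ has volume
ratio at least $\frac13n^{1/2-1/d}$.
\end{theorem}

The proof, given in \S\ref{proof-ratio}, combines Lemma \ref{volume} with John's
theorem and the Cauchy--Binet formula.

\subsection{Merging inequalities without convexity}

The usual way to merge $m$ inequalities $|f_j|\leq1$ into one is to impose
$\sum_jf_j^2\leq1$. This confines a typical $f_j$ to an interval of length about
$m^{-1/2}$, and may divide the volume by $2^{\Theta(m\log m)}$. We merge them in
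groups instead, and confine the sum of each group near a value that it takes
{\it often}, rather than near zero. This destroys convexity. In exchange, each
further doubling of the degree adds one logarithm to the cost per inequality.

\begin{lemma}\label{merge}
Let $\E\subset\R^n$ be a bounded Borel set, and let $f_1,\ldots,f_m\in\R[x]_D$
satisfy $0\leq f_j\leq\frac12$ on $\E$. For every $k\geq1$ there is a polynomial
$g$ of degree at most $2^kD$ such that $\G:=\{x\in\R^n:g(x)\geq0\}$ satisfies
\[
\G\subset\{x\in\R^n\::\:f_j(x)\leq1,\ j=1,\ldots,m\},\qquad
\vol(\G\cap\E)\geq2^{-5mL_k(m)}\vol\E.
\]
\end{lemma}

A proof is given in \S\ref{proof-merge}.

\subsection{Example}

Consider the cube $[-1,1]^n$ with $n=bm$, $m=2^b$ and $b\geq2$. Split $x$ into
$m$ blocks $x_{(1)},\ldots,x_{(m)}\in\R^b$ and let
\[
\G:=\Big\{x\in\R^n\::\:1-\sum_{l=1}^m\big(2\|x_{(l)}\|_2^2-1\big)^2\geq0\Big\}.
\]
This quartic set is a thin neighborhood of a product of spheres, and it lies in
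the cube. It contains the product of the shells
$1-m^{-1/2}\leq2\|x_{(l)}\|_2^2\leq1$. Each shell fills at least a fraction
$m^{-1/2}=2^{-b/2}$ of the ball of radius $2^{-1/2}$, and this ball contains
$(2b)^{-1/2}[-1,1]^b$. Hence
\[
\left(\frac{\vol\G}{2^n}\right)^{1/n}\geq\frac1{2\sqrt b}\geq\frac1{2\sqrt{\log_2n}}.
\]
For a convex body of degree at most four in the cube, Lemma \ref{volume} with
$\ell_i(x)=1-x_i$ shows that the same quantity is $O(n^{-1/4})$.

\section{Geometry of the stability region}\label{control}

\subsection{Inner polytope and outer simplices}

Integrating over the reflection coefficients, Fam \cite{f89} obtained
\[
\vol\P_n=\prod_{j=1}^nI_{\lfloor(j-1)/2\rfloor},\qquad
I_m:=\int_{-1}^1(1-t^2)^m\,dt=2\prod_{i=1}^m\frac{2i}{2i+1}.
\]
From $\frac{2i-1}{2i}\leq\frac{2i}{2i+1}\leq\frac{2i+1}{2i+2}$ we get
$\frac4{2m+1}\leq I_m^2\leq\frac4{m+1}$. The square of the $j$th factor thus
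lies between $4/j$ and $8/j$, and
\begin{equation}\label{fam}
2/\sqrt n\;\leq\;(\vol\P_n)^{1/n}\;\leq\;\sqrt{8e/n}.
\end{equation}
The next lemma says that $\St_n$ contains a polytope with $O(n)$ facets and constant
volume radius, and that each of its compact convex subsets fits in a simplex of
comparable size.

\begin{lemma}\label{polytopes}
{\rm (a)} There are $16n$ linear forms $\xi_j$ such that
$\Q:=\{x:|\xi_j(x)|\leq1,\ j=1,\ldots,16n\}$ satisfies $\Q\subset\St_n$ and
$\rho(\Q)\geq1/20$.

{\rm (b)} For every nonempty compact convex set $\K\subset\St_n$ there are affine
functions $\ell_1,\ldots,\ell_n$ such that $\ell_i\geq0$ and $\sum_i\ell_i\leq n+1$
on $\K$, and $|\det\ell|\geq(\sqrt n/(2e))^n$.
\end{lemma}

The proof is in \S\ref{proof-polytopes}. Part (b) uses a common positive real
multiplier for a convex family of stable polynomials, an idea due to Anderson
et al.\ \cite{adkkm90}.

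\subsection{Convex inner approximations}

We can now solve Problem \ref{pcvx} up to absolute constants, for the even
degrees used in \cite{hl12}.

\begin{theorem}\label{convex}
For every $n\geq1$ and every even $d\geq2$,
\[
\frac1{80}\,n^{-1/d}\;\leq\;\rc(n,d)\;\leq\;60000\,n^{-1/d}.
\]
The upper bound also holds for odd $d$. The lower bound holds for the sets
\[
\G_d:=\Big\{x\in\R^n\::\:1-\sum_{j=1}^{16n}\xi_j(x)^d\geq0\Big\},
\]
which are defined by concave polynomials and satisfy
$\G_2\subset\G_4\subset\cdots\subset\St_n$.
\end{theorem}

See \S\ref{proof-convex} for the proof. In particular, for fixed
$0<\rho_0<1/80$, the least degree of a convex body in $\P_n$ with radius at least
$\rho_0$ is $\Theta(\log n)$.

\subsection{Nonconvex inner approximations}

Problem \ref{pall} behaves very differently.

\begin{theorem}\label{nonconvex}
{\rm (a)} For all $n\geq1$, $k\geq1$ and even $q\geq2$,
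\[
\ra(n,2^kq)\;\geq\;2^{-17}\,L_k(n)^{-1/q}.
\]

{\rm (b)} For every $\varepsilon\in(0,1)$ there is an integer $D_\varepsilon$ such that,
for all $n\geq1$,
\[
\ra(n,\,D_\varepsilon2^{\log^*n})\;\geq\;1-\varepsilon.
\]
\end{theorem}

The proof is in \S\ref{proof-nonconvex}. Part (a) applies Lemma \ref{merge} inside
the polytope $\Q$. For part (b) we first construct a subset of $\St_n$ of radius
close to $1$ which is described by few inequalities, of degree independent of
$n$. This step uses the entropy bound of Birman and Solomjak, a Bernstein
inequality for rational functions, and the argument principle.

Theorems \ref{convex} and \ref{nonconvex} immediately give the following.

\begin{corollary}\label{gap}
Let $n\to\infty$.

{\rm (a)} If $\rc(n,d_n)\geq\ra(n,4)$, then $d_n\geq(2-o(1))\log n/\log\log n$.

{\rm (b)} If $d_n/2^{\log^*n}\to\infty$ and $d_n/\log n\to0$, then
$\rc(n,d_n)\to0$ and $\ra(n,d_n)\to1$.
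\end{corollary}

\section{Conclusion}

We have determined, up to absolute constants, the best volume radius of a
convex inner approximation of the stability region in every even degree. No
choice of bounding set, objective or certificate can take the convex hierarchy
of \cite{hl12} beyond the order $n^{-1/d}$, and explicit sums of powers already
reach it. The obstruction comes from convexity, since one nonconvex inequality
of far smaller degree achieves a radius close to one.

The nonconvex results have three limitations. A radius $1-\varepsilon$
corresponds to a fraction $(1-\varepsilon)^n$ of the volume, not to a constant
fraction. The polynomials are found by a pigeonhole argument, and we do not
show that a semidefinite program selects them or certifies them in low degree.
Finally, we have no matching upper bound: we do not know whether
$\ra(n,d)\to0$ for each fixed $d\geq4$.

\section{Appendix}\label{appendix}

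We use three classical inequalities for a univariate polynomial $\phi$ of degree at
most $N$, see \cite{be95}. On an interval of length $l$, Markov's inequality
gives $\max|\phi'|\leq(2N^2/l)\max|\phi|$. Bernstein's inequalities give
$|\phi'(0)|\leq(N/c)\max_{[-c,c]}|\phi|$ and
$\max_{|z|=1}|\phi'|\leq N\max_{|z|=1}|\phi|$.

\subsection{Proof of Lemma \ref{fourier}}\label{proof-fourier}

Step 2 below adapts the convolution proof of the Hausdorff--Young inequality for even
exponents; a related extraction of diagonal terms appears in \cite{ag89}. Step 4
follows the idea of Pisier's logarithmic bound for the Rademacher projection,
see \cite{p89}.

\medskip
\begin{proof}
We start with a bound on coefficients. Let $\pi_j:=2^{-d}\binom dj$, so that
$\sum_{j=0}^d\pi_j=1$. The Lagrange polynomial $\prod_{i\neq j}(dt-i)/(j-i)$ for the
nodes $0,1/d,\ldots,1$ has coefficients whose absolute values sum to at most
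$(2d)^d/(j!(d-j)!)\leq(4e)^d\pi_j$. Hence every $\phi(t)=\sum_{k=0}^d\phi_kt^k$
satisfies
\begin{equation}\label{coef}
\sum_{k=0}^d|\phi_k|\;\leq\;11^d\sum_{j=0}^d\pi_j\,|\phi(j/d)|.
\end{equation}

{\it Step 1: normalization.} Let $g\in\R[x]_d$ be nonzero and vanish on
$\partial\K$, and let $a$ maximize $|g|$ on $\K$. Then $g(a)\neq0$, so $a$ is an
interior point. Translating $\K$ and $F$ together does not change $h_i$ or $\mu_i$,
so we assume that $a=0$ and $g(0)=1$. Write $f:=1-g=\sum_{k=1}^df_k$, with $f_k$
homogeneous of degree $k$. Then
\[
0\leq f\leq2\ \mbox{ on }\K,\qquad f=1\ \mbox{ on }\partial\K.
\]
Applying (\ref{coef}) to $t\mapsto f(ty)$ gives $|f_k(y)|\leq2\cdot11^d$ for
$y\in\K$. The symmetric $k$-linear form associated with $f_k$ is
\[
\tilde f_k(y_1,\ldots,y_k)=\frac{k^k}{k!}\sum_{I\subset\{1,\ldots,k\}}(-1)^{k-|I|}
f_k\Big(\frac1k\sum_{j\in I}y_j\Big).
\]
If all $y_j$ are in $\K$, then so are the arguments on the right, since $\K$ is convex
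and contains $0$. Therefore
\begin{equation}\label{multi}
|\tilde f_k|\;\leq\;(2e)^k\cdot2\cdot11^d\;\leq\;A:=2\cdot60^d\qquad\mbox{on }\K^k.
\end{equation}
Next, let $y\in\K\setminus\{0\}$ and write $\{t:ty\in\K\}=[-\alpha,\beta]$, where
$\alpha>0$ and $\beta\geq1$. On this interval $t\mapsto g(ty)$ is bounded by $1$ in
absolute value. It equals $0$ at $-\alpha$ and $1$ at $0$. Markov's inequality gives
$1\leq2d^2\alpha$, and so
\begin{equation}\label{asym}
ty\in\K\qquad\mbox{for all }y\in\K\mbox{ and }|t|\leq\delta:=1/(2d^2).
\end{equation}

{\it Step 2: a convolution identity.} For $T\subset\{1,\ldots,n\}$ let
$\chi_T(s):=\prod_{i\in T}s_i$ and $F_T:=\Ex[\chi_T(\sigma)F(\sigma)]$. Then
$F=\sum_TF_T\chi_T$ and $h_i=F_{\{i\}}$. Define
\[
H_k(s):=\sum_T\chi_T(s)\,f_k(F_T),\qquad s\in\R^n.
\]
Fix $s\in\{-1,1\}^n$. Let $\sigma^1,\ldots,\sigma^{k-1}$ be independent copies of
$\sigma$, and let $\sigma^k$ be the entrywise product of
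$s,\sigma^1,\ldots,\sigma^{k-1}$. The expectation of
$\prod_{j=1}^k\chi_{T_j}(\sigma^j)$ is $\chi_T(s)$ if all $T_j$ equal the same set
$T$, and is zero otherwise. By multilinearity,
\[
H_k(s)=\Ex\,\tilde f_k\big(F(\sigma^1),\ldots,F(\sigma^k)\big).
\]
By (\ref{multi}), $|H_k|\leq A$ at the vertices of $[-1,1]^n$. Since $H_k$ is affine in
each variable,
\begin{equation}\label{hbound}
|H_k|\leq A\qquad\mbox{on }[-1,1]^n.
\end{equation}

{\it Step 3: positivity.} Each $F_T$ is an average of points of $\K\cup(-\K)$. By
(\ref{asym}), for $0\leq t\leq\delta$ we have $tF_T\in\K$, hence $f(tF_T)\geq0$.
Moreover
\[
\sum_Tf(tF_T)=\sum_{k=1}^dt^kH_k(1,\ldots,1)\leq A.
\]
Apply (\ref{coef}) to $t\mapsto f(t\delta F_T)$ and sum over $T$. The absolute
values on the right can be dropped, and we obtain
\begin{equation}\label{l1}
\sum_T\sum_{k=1}^d|f_k(F_T)|\;\leq\;(11/\delta)^dA\;=\;(22d^2)^dA\;\leq\;2^NA,
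\qquad N:=4d^2.
\end{equation}

{\it Step 4: the coefficients of level one.} Fix $k$, and choose $s\in\{-1,1\}^n$
with $s_if_k(h_i)\geq0$ for all $i$. The polynomial $\phi(t):=H_k(ts)$ satisfies
$\phi'(0)=\sum_i|f_k(h_i)|$. By (\ref{hbound}) we have $|\phi|\leq A$ on $[-1,1]$, and by
(\ref{l1}) the absolute values of its coefficients sum to at most $2^NA$. Its
truncation at degree $N$ is therefore bounded by $2A$ on $[-\frac12,\frac12]$.
Bernstein's inequality gives $\phi'(0)\leq4NA$. Summing over $k$, and using
$32d^3\leq16^d$,
\begin{equation}\label{level}
\sum_{i=1}^n\sum_{k=1}^d|f_k(h_i)|\;\leq\;32\,d^3\,60^d\;\leq\;1000^d.
\end{equation}
If $h_i=0$ then $\mu_i=0$. Otherwise $-h_i/\mu_i\in\partial\K$, so that
$1=f(-h_i/\mu_i)\leq\sum_k\mu_i^{-k}|f_k(h_i)|$. In both cases
$\min\{\mu_i,\mu_i^d\}\leq\sum_k|f_k(h_i)|$, and (\ref{level}) concludes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{volume}}\label{proof-volume}

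\begin{proof}
Let $a$ be the centroid of $\K$ if $n\leq1000^d$, and the point of Lemma \ref{fourier}
otherwise. We may assume that $\det\ell\neq0$. Let $X$ be uniformly distributed on
$\K$. Then $Z:=\ell(X)$ has nonnegative entries and is uniform on a set of volume
$V:=|\det\ell|\vol\K$.

We reveal the entries of $Z$ one at a time, as in Knothe's triangular construction
\cite{k57}. Let $m_i=m_i(Z_1,\ldots,Z_{i-1})$ be the least median of the conditional
law of $Z_i$ given $Z_1,\ldots,Z_{i-1}$, extended by zero where it is undefined. Let
\[
\sigma_i:=\mathrm{sign}(Z_i-m_i),\qquad\alpha_i:=\Ex|Z_i-m_i|>0.
\]
Integrating successively in $z_n,\ldots,z_1$ shows that
\[
\psi(z):=\prod_{i=1}^n\frac1{2\alpha_i}
\exp\Big(-\frac{|z_i-m_i(z_1,\ldots,z_{i-1})|}{\alpha_i}\Big)
\]
has integral $1$ over $\R^n$. By Jensen's inequality,
$1/V\geq\Ex\,\psi(Z)\geq\exp\Ex\log\psi(Z)$, that is,
\begin{equation}\label{entropy}
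V\leq(2e)^n\prod_{i=1}^n\alpha_i.
\end{equation}

Suppose first that $n\leq1000^d$. A median minimizes the mean absolute deviation, so
$\alpha_i\leq\Ex|Z_i|=\ell_i(a)$. As $2e\leq\gamma$ in this case, (\ref{entropy})
gives the result.

Suppose now that $\beta:=1000^d/n<1$. The conditional laws have densities, so
$\sigma_i$ is uniform on $\{-1,1\}$ given $Z_1,\ldots,Z_{i-1}$. These variables
determine $\sigma_1,\ldots,\sigma_{i-1}$, and hence $\sigma$ is uniform on
$\{-1,1\}^n$. Apply Lemma \ref{fourier} to
\[
F(s):=\Ex[X\,|\,\sigma=s],
\]
which lies in $\K$ by convexity. Here $h_i=\Ex[\sigma_iX]$. Since
$\Ex\sigma_i=\Ex[\sigma_im_i]=0$, the linear part of $\ell_i$ takes the value
$\Ex[\sigma_iZ_i]=\alpha_i$ at $h_i$. In particular $h_i\neq0$, and
$\ell_i(a-h_i/\mu_i)\geq0$ yields
\[
\alpha_i\leq\mu_i\,\ell_i(a).
\]
Let $b_i:=\min\{\mu_i,\mu_i^d\}$. Then $\mu_i\leq b_i+b_i^{1/d}$, and the mean of the
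$b_i$ is at most $\beta$. By the arithmetic-geometric mean inequality and concavity,
\[
\Big(\prod_i\mu_i\Big)^{1/n}\leq\beta+\beta^{1/d}\leq2000\,n^{-1/d}.
\]
Substituting in (\ref{entropy}) gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{ratio}}\label{proof-ratio}

\begin{proof}
Invertible affine maps preserve degrees and volume ratios, so we assume that $\E$ is
the Euclidean unit ball. By John's theorem, see e.g.\ \cite{b91}, there are finitely
many unit vectors $u_j$ and weights $c_j>0$ such that $\ell_j(x):=1-u_j^Tx\geq0$ on
$\K$, $\sum_jc_ju_j=0$ and $\sum_jc_ju_ju_j^T$ is the identity. In particular
$\sum_jc_j\ell_j(a)=\sum_jc_j=n$.

For a set $I$ of $n$ indices let $\Delta_I:=|\det(u_j)_{j\in I}|\leq1$. The
Cauchy--Binet formula gives $\sum_I\Delta_I^2\prod_{j\in I}c_j=1$. By Lemma
\ref{volume},
\[
\vol\K\leq\sum_I\Delta_I\vol\K\prod_{j\in I}c_j
\leq\gamma^n\sum_I\prod_{j\in I}c_j\ell_j(a)\leq\gamma^n\frac{n^n}{n!}\leq(e\gamma)^n.
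\]
Since $\vol\E\geq(2/\sqrt n)^n$ and $2000e^2<15000$, the upper bound follows.

The body $\{x:\sum_ix_i^d\leq1\}$ contains $n^{-1/d}[-1,1]^n$. By uniqueness and
symmetry its largest ellipsoid is the unit ball, whose volume is at most
$(2\pi e/n)^{n/2}$. Finally $2/\sqrt{2\pi e}>1/3$.
\end{proof}

\subsection{Proof of Lemma \ref{merge}}\label{proof-merge}

\begin{proof}
We first describe one merging step, with an integer parameter $N$. Cut
$[0,\frac12]^m$ into $N^m$ equal cubes. For one of them, with center $s$, the set
$\E'$ of points of $\E$ that $(f_1,\ldots,f_m)$ maps into this cube has
$\vol\E'\geq N^{-m}\vol\E$. Split the indices into $\lceil m/N^2\rceil$ groups $I_l$
of at most $N^2$ elements, and let
\[
f'_l:=4\sum_{j\in I_l}(f_j-s_j)^2.
\]
On $\E'$ we have $|f_j-s_j|\leq1/(4N)$, hence $0\leq f'_l\leq\frac14$. At any point of
$\R^n$, the inequality $f'_l\leq1$ implies $f_j\leq s_j+\frac12\leq1$ for all
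$j\in I_l$. So the new family satisfies the hypothesis of the lemma on $\E'$, its
degree is at most twice the old one, and its inequalities imply the old ones.

Perform this step successively with the parameters
\[
N_i:=2\lceil L_{k-i}(m)\rceil,\qquad i=1,\ldots,k,
\]
stopping as soon as a single polynomial $f$ remains. This happens after at most $k$
steps because $N_k=2m$. Let $g:=1-f$. Its superlevel set contains the last subset
of $\E$ that was selected, and it remains to bound the loss of volume.

Before step $i$ there are $m_i=\lceil m/(N_1\cdots N_{i-1})^2\rceil$ polynomials, and
the step divides the volume by at most $2^{m_i\log_2N_i}$. We have
\[
\log_2N_i\leq2+\log_2L_{k-i}(m)\leq3L_{k-i+1}(m).
\]
Thus $m_1\log_2N_1\leq3mL_k(m)$. If a step $i\geq2$ is performed, then $m_i\geq2$, so
$m_i\leq2m/(N_1\cdots N_{i-1})^2$. Also $\log_2N_i\leq\frac32N_{i-1}$, and all the
parameters are at least $2$. Hence $m_i\log_2N_i\leq\frac32m\,4^{2-i}$. These terms
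sum to at most $2m$, so the total exponent is at most $5mL_k(m)$.
\end{proof}

\subsection{Proof of Lemma \ref{polytopes}}\label{proof-polytopes}

\begin{proof}
(a) Take the forms $3\re(p_x(\zeta)-1)$ and $3\im(p_x(\zeta)-1)$, where $\zeta$ runs
over the roots of unity of order dividing $8n$. Let $x\in\Q$ and
$M:=\max_{|z|=1}|p_x(z)-1|$. Every point of the circle is within arc length
$\pi/(8n)$ of some $\zeta$, so Bernstein's inequality gives
$M\leq\sqrt2/3+\pi M/8$. Hence $M<1$, and by the maximum principle $p_x$ has no
zero in the closed disk. Thus $\Q\subset\St_n$.

By orthogonality, $\sum_j\xi_j(x)^2=72n\|x\|_2^2$. So $\sqrt{72n}\,\Q$ is isometric
to a section of $[-1,1]^{16n}$ by a linear subspace of dimension $n$. By Vaaler's
theorem \cite{v79}, every such section has volume at least $2^n$. With (\ref{fam}) we get
$\rho(\Q)\geq2/\sqrt{72\cdot8e}>1/20$.

(b) For $x\in\K$ let $\omega_x:=\im\log p_x$ on the closed unit disk, with
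$\log p_x(0)=0$. For $x,y\in\K$ the ratio $p_x(z)/p_y(z)$ is never a negative real
number, since otherwise a convex combination of $p_x$ and $p_y$ would vanish at $z$. As
$\omega_x-\omega_y$ is continuous and vanishes at $0$, we get
$|\omega_x-\omega_y|<\pi$. On the unit circle let
\[
\omega:=\tfrac12\big(\max_{x\in\K}\omega_x+\min_{x\in\K}\omega_x\big).
\]
This function is continuous, it satisfies $\omega(\bar z)=-\omega(z)$, and
$|\omega_x-\omega|\leq\pi/2$ for all $x\in\K$. Its Fourier series is a sine series.
Hence its harmonic extension is $\im\Phi$, where $\Phi$ is analytic in the open disk,
has real Taylor coefficients, and vanishes at $0$. By the maximum principle,
\[
p_x(z)e^{-\Phi(z)}=1+\sum_{k\geq1}c_k(x)z^k
\]
has nonnegative real part in the open disk, for every $x\in\K$. The map
$x\mapsto(c_1(x),\ldots,c_n(x))$ is real, affine and triangular with unit diagonal.
Convolving with the Fej\'er kernel on circles of radius tending to $1$, we obtain
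\[
Y_x(\theta):=1+\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)c_k(x)\cos k\theta\;\geq\;0,
\qquad x\in\K,\ \theta\in\R.
\]
Let $\theta_j:=\pi(j+\frac12)/(n+1)$ and $\ell_j(x):=Y_x(\theta_j)$ for $j=0,\ldots,n$.
The vectors $(\cos k\theta_j)_{j=0}^n$, $k=1,\ldots,n$, have squared length $(n+1)/2$
and are orthogonal to each other and to $(1,\ldots,1)$. Hence
$\sum_{j=0}^n\ell_j=n+1$. On this hyperplane, deleting the coordinate $\ell_0$ divides
volumes by $\sqrt{n+1}$. Therefore $\ell=(\ell_1,\ldots,\ell_n)$ satisfies
\[
|\det\ell|=\frac{n!}{(n+1)^n}\Big(\frac{n+1}2\Big)^{n/2}\frac1{\sqrt{n+1}}
\;\geq\;\Big(\frac{\sqrt n}{2e}\Big)^n,
\]
where we used $n!\geq((n+1)/e)^n$ and $n+1\leq2^n$.
\end{proof}

\subsection{Proof of Theorem \ref{convex}}\label{proof-convex}

\begin{proof}
Let $\K\subset\P_n$ be a convex body of degree at most $d$. Shrinking $\K$ slightly
towards an interior point preserves its degree and changes its radius arbitrarily
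little, so we may assume that $\K\subset\St_n$. The functions of Lemma
\ref{polytopes}(b) satisfy $\prod_i\ell_i\leq((n+1)/n)^n\leq2^n$ on $\K$. Lemma
\ref{volume} gives $(\vol\K)^{1/n}\leq4e\gamma/\sqrt n$. By (\ref{fam}),
\[
\rho(\K)\leq2e\gamma=8000e^2n^{-1/d}<60000\,n^{-1/d}.
\]
For even $d$, the set $\G_d$ is a convex body of degree at most $d$, and
$(16n)^{-1/d}\Q\subset\G_d\subset\Q$. Hence $\rho(\G_d)\geq n^{-1/d}/80$. Finally
$\xi_j^{d+2}\leq\xi_j^d$ on $\Q$, so $\G_d\subset\G_{d+2}$.
\end{proof}

\subsection{Proof of Theorem \ref{nonconvex}}\label{proof-nonconvex}

\begin{proof}
(a) Let $L:=L_k(n)\in[1,n]$ and $b:=\lceil16L\rceil\leq17L$. Split the forms $\xi_j$
into $m:=\lceil16n/b\rceil$ groups $I_l$ of at most $b$ elements. Then
$m\leq\lceil n/L\rceil\leq\min\{n,2n/L\}$. Let
\[
f_l:=\sum_{j\in I_l}\xi_j^q,\qquad\E:=(2b)^{-1/q}\,\Q.
\]
We have $0\leq f_l\leq\frac12$ on $\E$, and the inequalities $f_l\leq1$ together imply
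$x\in\Q\subset\St_n$. Moreover $\rho(\E)\geq(34L)^{-1/q}/20\geq L^{-1/q}/120$ and
$5mL_k(m)\leq10n$. Lemma \ref{merge} gives a polynomial of degree at most $2^kq$ whose
superlevel set lies in $\St_n$ and has radius at least
$2^{-10}\rho(\E)\geq2^{-17}L^{-1/q}$.

(b) It suffices to reach the radius $e^{-4\varepsilon}$. We use the facts (F1)--(F3)
stated in \S\ref{auxiliary}. With $C_0$ as in (F1), put
$R:=\pi C_0^2/\varepsilon^3$ and $\Lambda:=e^R$, and fix positive integers $M$ and $b$ with
\begin{equation}\label{parameters}
\eta:=\frac{2\pi}M\leq\frac1{16\Lambda^2},\qquad
b\geq\frac M\varepsilon\max\{10,\log(2R+2)\}.
\end{equation}
These numbers depend only on $\varepsilon$.

{\it Step 1: a large set of comparable polynomials.} Let $r:=e^{-\varepsilon/n}$ and let
$\E_0$ be the image of $\P_n$ under $x\mapsto(rx_1,\ldots,r^nx_n)$. Then
\[
\vol\E_0=r^{n(n+1)/2}\vol\P_n\geq e^{-\varepsilon n}\vol\P_n.
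\]
For $x\in\E_0$ we have $p_x(z)=\prod_{k=1}^n(1-z_kz)$ with $|z_k|\leq r$. Using principal
logarithms, let
\[
u_x(\theta):=\sum_{k=1}^n\log(1-z_ke^{i\theta}).
\]
This function is $2\pi$-periodic, has mean zero, and depends continuously on $x$. The
value $u_x(0)$ is real, since the roots are closed under conjugation. Moreover
\[
\int_0^{2\pi}|u_x''|\,d\theta\leq\sum_k\int_0^{2\pi}\frac{|z_k|\,d\theta}{|1-z_ke^{i\theta}|^2}
=\sum_k\frac{2\pi|z_k|}{1-|z_k|^2}\leq\frac{\pi n}{\sinh(\varepsilon/n)}
\leq\frac{\pi n^2}\varepsilon.
\]
By (F1) and the choice of $R$, the functions $u_x$ are covered by at most
$e^{\varepsilon n}$ closed balls of diameter $R$. Hence there is a compact set
$\E_1\subset\E_0$ such that
\[
\vol\E_1\geq e^{-2\varepsilon n}\vol\P_n,\qquad
|u_x-u_y|\leq R\quad\mbox{for all }x,y\in\E_1.
\]
Fix $y\in\E_1$ with $y_n\neq0$. From now on $z_1,\ldots,z_n$ are the numbers
associated with $y$, and they are nonzero.

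{\it Step 2: sampling.} Parametrize the unit circle by
\[
t:=\int_0^\theta\sum_{k=1}^n\frac{1-|z_k|^2}{|1-z_ke^{i\tau}|^2}\,d\tau\;\in\;[0,2\pi n].
\]
For any $x\in\R^n$, let $w_x(t):=p_x(e^{i\theta})/p_y(e^{i\theta})$. By (F2),
\begin{equation}\label{slope}
|w_x'(t)|\leq\max|w_x|\qquad\mbox{for all }t\mbox{ and all }x\in\R^n.
\end{equation}
The samples $W_j(x):=w_x(j\eta)$, $j=0,\ldots,Mn$, are complex-valued affine functions
of $x$, and $W_{Mn}=W_0$. Let $m:=\lceil Mn/b\rceil$ and $j_l:=\min\{lb,Mn\}$ for
$l=0,\ldots,m$. For $l\geq1$, we call $(W_j(x))_{j_{l-1}\leq j\leq j_l}$ the $l$th
block of $x$.

For $x\in\E_1$ we have $w_x=e^{v_x}$, where $v_x$ is $u_x-u_y$ viewed as a function
of $t$. Here $|v_x|\leq R$, and $|v_x'|\leq\Lambda^2$ by (\ref{slope}). Round
$\im v_x(j_l\eta)$ to a nearest integer $\nu_l$. Then $\nu_0=\nu_m=0$, and each other
$\nu_l$ takes at most $2R+2$ values. As $m-1\leq Mn/b$, by (\ref{parameters}) there are
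at most $e^{\varepsilon n}$ possible sequences $(\nu_l)$. Fix one that occurs on a Borel set
$\E_2\subset\E_1$ with
\[
\vol\E_2\geq e^{-3\varepsilon n}\vol\P_n.
\]

{\it Step 3: one inequality per block.} Let $s,\nu,\nu'$ be integers with
$1\leq s\leq b$ and $|\nu|,|\nu'|\leq R+1$. Let $\U(s,\nu,\nu')\subset\C^{s+1}$ be the
set of vectors $(e^{V_0},\ldots,e^{V_s})$, where $V\in\C^{s+1}$ satisfies, for all
relevant $j$,
\[
|V_j|<R+\log2,\quad|V_{j+1}-V_j|<1,\quad|\im V_0-\nu|<1,\quad|\im V_s-\nu'|<1.
\]
This set is open, because the exponential is an open map. Define its compact subset
$\A(s,\nu,\nu')$ by the corresponding weak inequalities with right-hand sides
$R,\frac12,\frac12,\frac12$. By (F3) there is a real polynomial on
$\C^{s+1}=\R^{2s+2}$ which takes values in $[0,\frac12]$ on $\A(s,\nu,\nu')$ and exceeds
$1$ outside $\U(s,\nu,\nu')$. There are finitely many such pairs of sets, and they
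depend only on $\varepsilon$. So the degrees are bounded by a number
$D_\varepsilon$ independent of $n$.

Let $f_l\in\R[x]_{D_\varepsilon}$ be the polynomial for the triple
$(j_l-j_{l-1},\nu_{l-1},\nu_l)$, evaluated at the $l$th block of $x$. For $x\in\E_2$,
consecutive samples of $v_x$ differ by at most $\eta\Lambda^2\leq\frac1{16}$. Each block
thus lies in its set $\A$, and $0\leq f_l\leq\frac12$ on $\E_2$.

{\it Step 4: these inequalities imply stability.} Let $x\in\R^n$ satisfy $f_l(x)\leq1$
for all $l$. Each block lies in its set $\U$, which provides logarithms $V_j$ of its
samples. At an index $j_l$ shared by two blocks, the two logarithms have imaginary
parts within $1$ of $\nu_l$, so they coincide. For the same reason $V_{Mn}=V_0$.

We have $1/(2\Lambda)<|W_j(x)|<2\Lambda$ for all $j$. By (\ref{slope}),
$\max|w_x|\leq2\Lambda+\eta\max|w_x|$, so $\max|w_x|\leq4\Lambda$. For
$j\eta\leq t\leq(j+1)\eta$ it follows that
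\[
|w_x(t)-W_j(x)|\leq4\Lambda\eta\leq\frac1{4\Lambda}<\frac12|W_j(x)|.
\]
Hence $w_x$ does not vanish, and the increment of a continuous logarithm of $w_x$ over
this interval is the principal logarithm of $W_{j+1}(x)/W_j(x)$. This is $V_{j+1}-V_j$,
because $|V_{j+1}-V_j|<1$. The increments sum to $V_{Mn}-V_0=0$, so $p_x/p_y$ has
winding number zero on the circle. Since $p_y$ has no zero in the closed disk, the
argument principle shows that $p_x$ has none either. Thus $x\in\St_n$.

{\it Step 5: merging.} If $m=1$, take $g:=1-f_1$. Otherwise
$2\leq m\leq2Mn/b\leq\varepsilon n/5$. Then $k:=\log^*n\geq1$ and $L_k(m)=1$. Lemma
\ref{merge}, applied to $\E_2$, gives a polynomial of degree at most
$D_\varepsilon2^{\log^*n}$ whose superlevel set $\G$ lies in $\St_n$ and satisfies
$\vol\G\geq2^{-5m}\vol\E_2\geq e^{-4\varepsilon n}\vol\P_n$.
\end{proof}

\subsection{Auxiliary results for the proof of Theorem \ref{nonconvex}}\label{auxiliary}

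{\bf (F1)} {\it There is an absolute constant $C_0\geq1$ with the following property.
For all $A,R>0$, the smooth $2\pi$-periodic complex functions $u$ with mean zero and
$\int_0^{2\pi}|u''|\leq A$ can be covered by at most $\exp(C_0\sqrt{A/R})$ closed
balls of diameter $R$ in the uniform norm.}

Birman and Solomjak \cite{bs67} proved that the unit ball of the Sobolev space of functions
with two integrable derivatives on an interval can be covered by
$\exp(O(\tau^{-1/2}))$ uniform balls of radius $\tau$, as $\tau\to0$. Apply this to the
real and imaginary parts of $u/A$. They and their derivatives have mean zero, so their
Sobolev norms and uniform norms are bounded by an absolute constant. When $R/A$ is large
one ball suffices, and the intermediate range is absorbed in $C_0$.

\medskip\noindent
{\bf (F2)} {\it Let $0<|z_k|<1$ for $k=1,\ldots,n$, and let
$w(z)=p(z)/\prod_k(1-z_kz)$ with $\deg p\leq n$. Then, for $|z|=1$,}
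\[
|w'(z)|\leq\sum_{k=1}^n\frac{1-|z_k|^2}{|1-z_kz|^2}\;\max_{|\zeta|=1}|w(\zeta)|.
\]
This is the Bernstein inequality for rational functions with prescribed poles $1/z_k$,
see \cite{lmr95,be96}.

\medskip\noindent
{\bf (F3)} {\it If $\A\subset\U\subset\R^N$, with $\A$ compact and $\U$ open, then some
real polynomial $f$ satisfies $0\leq f\leq\frac12$ on $\A$ and $f>1$ on
$\R^N\setminus\U$.}

Indeed, choose $c>0$ with $\|x\|_2\leq c$ on $\A$. By Urysohn's lemma and the
Stone--Weierstrass theorem, there is a polynomial $h$ with $|h|\leq\frac12$ on $\A$ and
$h>1$ on $\{x\notin\U:\|x\|_2\leq2c\}$. Take $f(x):=h(x)^2+\|x\|_2^2/(4c^2)$.

\end{document}
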